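# Average Derivative Quantile Regression with Many Covariates: The Sample Size Needed for Consistency

Claude

*Autonomous unpublished manuscript*

When the number $d$ of covariates is fixed, the average gradient $\beta_\alpha$ of a sufficiently smooth conditional quantile function can be estimated at the rate $n^{-1/2}$. We determine how large $n$ must be when $d$ grows. Suppose that the covariate density is within a constant factor of the standard normal density, and that the quantile function lies in a Sobolev ball and has interactions of order at most $m$. Suppose also that the conditional error density is bounded, and bounded below near zero. No sparsity is assumed. We show that a coordinate of $\beta_\alpha$ has a uniformly consistent estimator if and only if $n\ge d^{m-o(1)}$. The quantile function itself requires $n/d^m\to\infty$, so averaging saves every subpolynomial factor but no power of $d$. The lower bound holds for a known normal design, under which the average derivative of a conditional mean can be estimated at the rate $n^{-1/2}$ for every $d$. For linear quantile regression with a coefficient vector of bounded norm and an unknown, well conditioned, subexponential design, the criterion is $n\ge d^{1-o(1)}$. A single coefficient is thus consistently estimable when $d$ is any multiple of $n$, although not faster than $(\log n)^{-1/2}$.

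*AMS subject classifications.* Primary 62G08; secondary 62C20, 62J05.

*Key words and phrases.* Average derivative, quantile regression, curse of dimensionality, heteroscedasticity, minimax risk, interaction model.

## 1. Introduction

For fixed $0<\alpha<1$, let $\theta(x)$ be the $\alpha$th quantile of a response $Y$ given the value $X=x$ of a vector of $d$ covariates. Chaudhuri, Doksum and Samarov (1997), hereafter CDS, proposed to summarize the covariate effects by
$$\beta=\beta_\alpha=E\{w(X)\nabla\theta(X)\},\tag{1.1}$$
where $w$ is a weight function. For linear $\theta$ and $w=1$, this is the slope vector of Koenker and Bassett (1978). In transformation and single index models it is proportional to the index vector. These interpretations survive when the error depends on $X$, provided that its conditional $\alpha$th quantile does not.

**1.1. Averaging and the curse of dimensionality.** A principal reason for averaging is that one number should be much easier to estimate than a function of $d$ variables. CDS proved $n^{1/2}$-consistency for fixed $d$ and smoothness above $3+3d/2$. In their Remark 2.1 they read this as an asymptotic way around the curse of dimensionality. A theorem for fixed $d$, however, does not say how many observations are saved.

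For the conditional mean the saving can be complete. If $X$ is standard normal, the average gradient of $E(Y|X=x)$ is $E(XY)$. When $EY^4$ is bounded, a sample mean estimates each coordinate with error $O(n^{-1/2})$, whatever $d$ is. The other covariates are simply ignored. For quantiles this fails.

EXAMPLE 1.1. Let $X_1=\pm1$ be a randomized treatment, and let $Z$ and $e$ be standard normal, all three being independent. Put $Y=Z+(2+X_1)(e-z_\alpha)$, where $z_\alpha=\Phi^{-1}(\alpha)$. The $\alpha$th quantile of $Y$ given $(X_1,Z)$ is $Z$, so the treatment coefficient is zero. Given $X_1$ alone, the quantile is $0.414z_\alpha$ in one arm and $0.162z_\alpha$ in the other. So $Z$ must be taken into account even though it is independent of $X_1$. Our concern is with the case where $Z$ is an unknown function of many covariates.

Suppose that $\theta$ is a sum of smooth functions of at most $m$ covariates each, as in Stone (1994). It then has about $d^m$ degrees of freedom. We consider designs comparable to the standard normal, a Sobolev bound on $\theta$, and error densities that are bounded, and bounded below near zero. For this model we prove that $\beta_1$ is uniformly consistently estimable exactly when
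$$\liminf_{d\to\infty}\frac{\log n}{\log d}\ge m.\tag{1.2}$$
Necessity shows that one average derivative costs the same power of $d$ as the whole surface, even if the design is known. Sufficiency covers sample sizes such as $d^m/(\log d)^{100}$, at which the surface cannot be estimated consistently.

**1.2. Linear quantile regression.** The usual theory for linear and series quantile regression needs the number of terms to be $o(n)$ [He and Shao (2000), Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019)]. With more terms, sparsity is assumed [Belloni, Chernozhukov and Kato (2019)]. When $d$ is proportional to $n$, the ordinary estimator has a persistent coverage bias even under independent errors [Bai, Mei, Wang and Xiong (2021)].

We show that each coefficient can be estimated consistently whenever $d\le n^{1+o(1)}$, and that this range cannot be enlarged. The design may be any unknown, well conditioned, subexponential one. The coefficient vector has bounded Euclidean norm. Subject to the density bounds above, the error law may depend on $X$ in any way. We know of no earlier consistent estimator at this level of generality.

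**1.3. Related work.** For fixed $d$, average quantile derivatives were studied further by Lee (2022), and Zhang, Liu and Zhang (2026) give higher order estimators of quantile treatment effects.

The closest results to ours concern the explained variance in linear least squares. Kong and Valiant (2018) estimate it to a fixed accuracy from $d^{1-\delta}$ observations when the covariance of $X$ is unknown and well conditioned. Verzelen and Gassiat (2018) rule out consistency in that problem when $d\ge n^{1+\delta}$. Their obstacle is the unknown covariance; with a known normal design, $n\gg d^{1/2}$ suffices. For quantiles the obstacle remains when the design is known.

We borrow from Kong and Valiant, and from Robins, Li, Tchetgen and van der Vaart (2008), the idea of estimating a polynomial approximation without bias. See also Chen, Liu and Mukherjee (2024) for generalized linear models. Here the idea is applied to a whole nonlinear iteration. For high-degree polynomial fits this needs an operator approximation, since the law of a polynomial in normal variables need not be determined by its moments.

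Our lower bound matches Hermite moments along a hidden direction. Diakonikolas, Kane and Stewart (2017) used this device against statistical query algorithms. We combine it with a Lindeberg-type replacement of observations to obtain a bound for all estimators. The logarithmic lower bound uses an oscillating perturbation of the kind familiar from deconvolution [Fan (1991)].

Section 2 gives the estimator and the theorems, Section 3 discusses them, and Section 4 contains the proofs.

## 2. Estimation and main results

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$. Put $\epsilon=Y-\theta(X)$ and $F_x(y)=\Pr(Y\le y|X=x)$. We write $|\cdot|$ for the Euclidean norm of a vector or array, $\varphi_d$ for the $N(0,I_d)$ density, and $E_0$ for integration against $\varphi_d$. If $g_j$ is the component of degree $j$ in the Hermite expansion of $g$, set
$$\|g\|_s^2=\sum_{j\ge0}(1+j)^sE_0g_j^2,\qquad \Pi_Ng=\sum_{j\le N}g_j .$$
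For integer $s$, $\|g\|_s^2$ is equivalent to $\sum_{j\le s}E_0|\nabla^jg|^2$, with constants free of $d$.

Fix an integer $s\ge2$, an order $m\in\{1,2,\dots,\infty\}$ and a constant $L\ge1$. The weight $w$ is known, with $0\le w\le1$ and $E_0w\ge1/2$.

*Condition 1:* $X$ has a density $p$ with $L^{-1}\varphi_d\le p\le L\varphi_d$.

*Condition 2:* $\|\theta\|_s\le1$, and each term of the Hermite expansion of $\theta$ involves at most $m$ covariates.

*Condition 3:* Given $X=x$, the error has a density $f(e|x)\le L$ with $\alpha$th quantile zero, and $f(e|x)\ge1/L$ for $|e|\le1/L$.

In the linear model we take $w=1$ and replace Conditions 1 and 2 by the following.

*Condition 4:* $\theta(x)=\beta_0+\beta^Tx$ with $\beta_0^2+|\beta|^2\le1$. For every unit vector $(b_0,b)$,
$$E(b_0+b^TX)^2\ge1/L,\qquad E\exp(|b_0+b^TX|/L)\le2 .$$

Any other fixed bound on the size of $\theta$ reduces to these by rescaling $Y$.

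**2.1. The estimator.** We work in a Hilbert space $\mathcal H$ of functions, with norm $\|\cdot\|$ and dimension $D$.

- Under Conditions 1 and 2, $\mathcal H$ is spanned by the Hermite products of degree at most $N$ that involve at most $m$ covariates. Its norm is $\|\cdot\|_s$. We have $D\le(1+Nd)^{\min(m,N)}$, and we put $A=L$.
- Under Condition 4, $\mathcal H$ consists of the affine functions, normed by their coefficient vectors. We have $D=d+1$, and we put $A=4L^2$.

In both cases $EP(X)^2\le A\|P\|^2$ for $P\in\mathcal H$. Define $K_x\in\mathcal H$ by $\langle P,K_x\rangle=P(x)$, and let $\mu=1/(AL)$. If the distribution were known, gradient descent on the expected check loss would give
$$P_0=0,\qquad P_{t+1}=P_t+\mu G(P_t),\qquad G(P)=E[\{\alpha-F_X(P(X))\}K_X].\tag{2.1}$$
When $D$ is comparable to $n$ or larger, the sample version of an iterate has a large error in norm, and the next nonlinear step turns that error into bias. We remove the bias by making each step multilinear in independent copies of the preceding one.

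Take a finite, equally spaced grid $\{y_l\}$, with tent functions $\chi_l$ for linear interpolation. Lemma 4.1 supplies $k$-linear maps $M_{lk}$, $0\le k\le R$, such that $\sum_kM_{lk}(P,\dots,P)$ approximates $\chi_l(P)$. In the linear model, $M_{lk}(P_1,\dots,P_k)$ is a constant times $P_1\cdots P_k$.

Split the sample into a fixed number of blocks of equal size. An estimate of level $0$ is the zero function. An estimate of level $t+1$ uses level $t$ estimates $S_0,\dots,S_R$, built from disjoint sets of blocks, and one further block $I$. It equals
$$S_0+\frac{\mu}{\#I}\sum_{i\in I}\Big\{\alpha-\sum_l1\{Y_i\le y_l\}\sum_{k=0}^RM_{lk}(S_1,\dots,S_k)(X_i)\Big\}K_{X_i}.\tag{2.2}$$
With $\hat S$ an estimate of level $T$ and $I'$ an unused block, put
$$\hat\beta=\frac1{\#I'}\sum_{i\in I'}w(X_i)\nabla\hat S(X_i).\tag{2.3}$$
Neither the design density nor the error density is estimated.

**2.2. Asymptotic behavior of the minimax risk.** Let $\mathcal P_m$ be the class of laws satisfying Conditions 1–3, and let $\mathcal P_m^0$ be its subclass with $p=\varphi_d$. Let $\mathcal P_{\rm lin}$ be the class satisfying Conditions 3 and 4. For a class $\mathcal P$, define
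$$r_n(\mathcal P)=\inf_{\tilde\beta_1}\sup_{\mathcal P}E|\tilde\beta_1-\beta_1|,$$
the infimum being over all estimators. Limits are taken as $d\to\infty$, with $n=n(d)$ and with $\alpha,s,m,L$ fixed. We assume $L\ge L_0(\alpha)$, a constant large enough to accommodate the nearly normal errors used in the lower bounds.

**THEOREM 2.1.** *For $\mathcal P=\mathcal P_m$, and also for $\mathcal P=\mathcal P_m^0$, we have $r_n(\mathcal P)\to0$ if and only if (1.2) holds. More precisely, let $m<\infty$.*

*(a) For every $\eta>0$ there are a constant $C$, free of $n$ and $d$, and a choice of the tuning constants in (2.3) with the following property. For $n\ge C$, all laws in $\mathcal P_m$ and all unit vectors $b$,*
$$|E\hat\beta-\beta|\le\eta,\qquad \operatorname{Var}(b^T\hat\beta)\le\frac Cn\Big(1+\frac{d^m}n\Big)^C.\tag{2.4}$$
*The estimator takes $O(nd^C)$ arithmetic operations.*

*(b) If $n\le d^\kappa$ for a fixed $\kappa<m$, then $\liminf r_n(\mathcal P_m^0)>0$.*

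**THEOREM 2.2.** *In the linear model, $r_n(\mathcal P_{\rm lin})\to0$ if and only if $\liminf\log n/\log d\ge1$. More precisely:*

*(a) Theorem 2.1(a) holds over $\mathcal P_{\rm lin}$ with $m=1$ and $O(nd)$ operations.*

*(b) If $n\le d^\kappa$ for a fixed $\kappa<1$, then $\liminf r_n(\mathcal P_{\rm lin})>0$.*

*(c) If $n=O(d)$, then $\liminf(\log d)^{1/2}r_n(\mathcal P_{\rm lin})>0$.*

*Parts (b) and (c) hold for the known design in which $X_1$ is uniform on $[-1,1]$ or on $\{-1,1\}$, and is independent of $(X_2,\dots,X_d)\sim N(0,I_{d-1})$.*

When interactions are unrestricted, no polynomial sample size gives consistency. The next theorem finds the order of the error that remains.

**THEOREM 2.3.** *Let $w=1$ and $n=\lfloor d^\kappa\rfloor$, with $\kappa\ge1$ fixed. There are $c,C>0$, depending only on $\alpha,s,L$, such that*
$$c\kappa^{-s/2}\le\liminf r_n(\mathcal P_\infty^0)\le\limsup r_n(\mathcal P_\infty^0)\le C\kappa^{-s/2}.$$
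*The same order of accuracy is attainable for the whole surface: for suitable tuning, $\limsup\sup_{\mathcal P^0_\infty}E\,E_0|\hat S-\theta|\le C\kappa^{-s/2}$.*

REMARK 2.1. By (2.4), each fixed accuracy is reached with $n=d^{m-\delta}$ for some $\delta>0$. By part (b), $\delta$ must tend to zero with the permitted error. For $m\ge2$, summing the variances in (2.4) shows that under (1.2) the entire vector $\beta$ is consistently estimable in Euclidean norm.

REMARK 2.2. If $n=O(d^m)$, then $\theta$ has no uniformly consistent estimator in $L_2$. To see this, apply Assouad's lemma to the functions $P_U$ in (4.7) with normal errors. Neighboring vertices of that cube have Kullback–Leibler divergence $O(n/d^m)$.

## 3. Discussion

*The source of the difficulty.* In the proof of Theorem 2.1(b), one hypothesis has independent normal errors. Under the other, $f(e|x)$ is infinitely differentiable in $(e,x)$. By reducing the constant $\tau$ in (4.6), this density and any fixed number of its derivatives in $e$ can be brought uniformly as close to the normal ones as desired. The risk bound becomes smaller but stays positive. The exponent $m$ is therefore the price of allowing the errors to depend on $X$ at all. With independent errors and $w=1$, $\beta$ is also the average gradient of the mean.

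*Model diagnostics.* CDS suggested detecting heteroscedasticity by comparing $\beta_\alpha$ across levels. Under our first hypothesis, $X_1$ is independent of everything else and has coefficient zero at every level. Under the second, it has a positive coefficient at level $\alpha$, and coefficient zero at every level $\alpha'$ with $|z_{\alpha'}-z_\alpha|>1$. The total variation distance between the two mixtures tends to zero. Hence no test detects this difference uniformly when $n\le d^\kappa$ and $\kappa<m$.

*The gradient outer product.* Criterion (1.2) also applies to the $(1,1)$ entry of the matrix $\Gamma_\alpha=E\{w\nabla\theta\nabla\theta^T\}$ of CDS. Under the two hypotheses this entry is zero and bounded away from zero, respectively. For the upper bound, average $w\,\partial_1\hat S\,\partial_1\hat S'$ over a fresh block, where $\hat S'$ is an independent copy of $\hat S$. The bias is controlled by (4.5), and the variance as in Lemma 4.3.

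*Further work.* Three questions remain. (i) Our constants grow very rapidly as $\eta\to0$. We do not claim that (2.3) is practical, or that it attains the logarithmic bound in Theorem 2.2(c). (ii) The exact relation between the accuracy and the saving $\delta$ in Remark 2.1 is not determined. (iii) Condition 1 is restrictive for large $d$, and it would be useful to relax it as Condition 4 does for the linear model.

## 4. Proofs

We first prove five lemmas. Constants $c,C$ never depend on $n$, $d$ or the law within the class. Unless stated otherwise, they may depend on the tuning constants. We use the following standard facts; see Janson (1997) and Boucheron, Lugosi and Massart (2013).

**(H)** If $P$ is a polynomial of degree at most $N$ with values in a Euclidean space and $q\ge2$, then $(E_0|P|^q)^{1/q}\le(q-1)^{N/2}(E_0|P|^2)^{1/2}$.

**(M)** Let $\xi,\xi'$ be jointly normal and standardized, with correlation $\rho$. If $g(\xi)$ is orthogonal to all polynomials in $\xi$ of degree at most $r$, then $|Eg(\xi)h(\xi')|\le|\rho|^{r+1}\{Eg(\xi)^2Eh(\xi')^2\}^{1/2}$.

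**(LS)** $E_0g^2\log g^2-E_0g^2\log E_0g^2\le2E_0|\nabla g|^2$.

**(T)** If $U$ is a vector of independent random signs and $g$ is convex and $\Lambda$-Lipschitz, then $\Pr\{g(U)>\operatorname{med}g(U)+u\}\le2\exp\{-u^2/(16\Lambda^2)\}$.

Lemmas 4.1–4.3 apply to both choices of $\mathcal H$.

**LEMMA 4.1.** *Let $\chi$ be continuous on $\mathbb R$ and vanish at infinity, and let $B,\eta>0$. There are constants $R,C$ and $k$-linear maps $M_k$, $0\le k\le R$, from $\mathcal H^k$ to polynomials, not depending on the law of $(X,Y)$, such that*
$$EM_k(P_1,\dots,P_k)(X)^4\le C\prod_j\|P_j\|^4$$
*and, for $\|P\|\le B$,*
$$E\Big\{\chi(P(X))-\sum_kM_k(P,\dots,P)(X)\Big\}^2\le\eta^2 .$$

*Proof.* Consider Condition 4 first. For $c>0$, the functions $t^je^{-c|t|}$ span a dense subspace of $C_0(\mathbb R)$. Indeed, if a finite signed measure $\nu$ annihilates them, the Fourier transform of $e^{-c|t|}\nu$ is analytic in a strip and has zero Taylor series, so $\nu=0$. Choose a polynomial $q(t)=\sum q_kt^k$ with
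$$|\chi(t)-q(t)|\le(\eta/2)e^{|t|/(2BL)},$$
and set $M_k=q_kP_1\cdots P_k$. Both assertions follow from the exponential moment bound.

Under Condition 1 it suffices to work with $E_0$. Let $P$ have degree at most $N$, and let $Q$ have degree at most $J$. Hölder's inequality with exponents $4J+2$ and $2+1/J$, together with (H), gives
$$\|PQ\|_0\le C_NJ^{N/2}\|P\|_0\|Q\|_0.\tag{4.1}$$
Thus $A_PQ=\Pi_J(PQ)$ defines a self-adjoint operator on the polynomials of degree at most $J$. It is linear in $P$ and has norm at most $C_NJ^{N/2}\|P\|_0$. We claim that
$$\|\chi(P)-\chi(A_P)1\|_0\to0\quad\text{as }J\to\infty,\tag{4.2}$$
uniformly in $d$ and $\|P\|_0\le B$.

Both terms in (4.2) have norm at most $\sup|\chi|$. The functions $(t-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of complex $C_0(\mathbb R)$, so it is enough to treat one of them. Put $u=(P-z)^{-1}$. By the chain rule, $|\nabla^ju|$ is bounded by a constant times a finite sum of products of the $|\nabla^iP|$. Hence (H) gives $\|u\|_{N+1}\le C(N,B,z)$, and therefore
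$$\|u-\Pi_Ju\|_0\le CJ^{-(N+1)/2}.$$
Now
$$(A_P-z)\Pi_Ju=1-\Pi_J\{P(u-\Pi_Ju)\}.$$
By (4.1) and duality, the last term has norm at most $CJ^{-1/2}$. Since $\|(A_P-z)^{-1}\|\le1/|\operatorname{Im}z|$, (4.2) follows.

Fix a large $J$, and approximate $\chi$ uniformly on $|t|\le C_NJ^{N/2}B$ by a polynomial $\sum q_kt^k$. The maps
$$M_k(P_1,\dots,P_k)=q_kA_{P_1}\cdots A_{P_k}1$$
give the required approximation. Their fourth moments are bounded by (4.1) and (H). ∎

**LEMMA 4.2.** *Suppose that some $P^*\in\mathcal H$ has $\|P^*\|\le1$ and $E\{P^*(X)-\theta(X)\}^2\le L/T$. Let $\Delta=P_T-\theta$, with $P_T$ from (2.1). Then, for a constant $C_0$ depending only on $L$,*
$$\|P_T\|\le C_0,\qquad E\min\{\Delta(X)^2,|\Delta(X)|\}\le C_0/T .$$

*Proof.* The excess check loss is
$$\mathcal R(P)=E\int_{\theta(X)}^{P(X)}\{F_X(y)-\alpha\}\,dy .$$
It is convex, and its gradient $-G$ is $AL$-Lipschitz. Condition 3 gives
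$$\frac1{2L^2}E\min\{(P-\theta)^2,|P-\theta|\}\le\mathcal R(P)\le\frac L2E(P-\theta)^2 .$$
The Lipschitz bound gives $\mathcal R(P_{t+1})\le\mathcal R(P_t)-\mu\|G(P_t)\|^2/2$. Convexity gives $\mathcal R(P_t)\le\mathcal R(P^*)-\langle G(P_t),P_t-P^*\rangle$. Together they yield
$$2\mu\{\mathcal R(P_{t+1})-\mathcal R(P^*)\}\le\|P_t-P^*\|^2-\|P_{t+1}-P^*\|^2 .$$
Summing over $t<T$ and using the monotonicity of $\mathcal R(P_t)$, we obtain
$$2\mu T\mathcal R(P_T)+\|P_T-P^*\|^2\le1+\mu L^2.$$
Both claims follow. ∎

**LEMMA 4.3.** *For every $T$, the grid and the maps in (2.2) can be chosen so that, for $n\ge C$,*
$$\|E\hat S-P_T\|\le\frac1T,\qquad \sup_{\|Q\|=1}\operatorname{Var}\langle\hat S,Q\rangle\le\frac Cn\Big(1+\frac Dn\Big)^C .$$

*Proof. Step 1: the mean.* Let the grid have mesh $h$ and end points $\pm M$. Since $F_x$ is $L$-Lipschitz,
$$\Big|F_x(t)-\sum_lF_x(y_l)\chi_l(t)\Big|\le Lh+1\{|t|>M\}.$$
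Put $B=T+1$. For $\|P\|\le B$ we have $\Pr\{|P(X)|>M\}\le AB^2/M^2$. Choose $h$ small and $M$ large, and then apply Lemma 4.1 to each $\chi_l$. Since $\|E\{g(X)K_X\}\|^2\le AEg(X)^2$, we can arrange that
$$\tilde G(P)=E\Big[\Big\{\alpha-\sum_lF_X(y_l)\sum_kM_{lk}(P,\dots,P)(X)\Big\}K_X\Big]$$
satisfies $\|\tilde G(P)-G(P)\|\le T^{-2}$ for $\|P\|\le B$.

Let $\bar S_t$ be the expectation of a level $t$ estimate. Independence and multilinearity give exactly
$$\bar S_{t+1}=\bar S_t+\mu\tilde G(\bar S_t).$$
We have $\|P_t\|\le t$, because $\mu\|G\|\le1$. The map $P\mapsto P+\mu G(P)$ is nonexpansive, being a gradient step for a convex function with $(1/\mu)$-Lipschitz gradient. By induction, $\|\bar S_t-P_t\|\le t/T^2$ and $\|\bar S_t\|\le B$ for $t\le T$.

*Step 2: the variance.* The number of blocks depends only on $R$ and $T$, so each block has at least $cn$ observations. Let $v_t$ be the largest eigenvalue of the covariance operator of a level $t$ estimate $S$. Then $E\|S\|^2\le B^2+Dv_t$.

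Let $\Lambda$ be a bounded $k$-linear form and let $S_1,\dots,S_k$ be independent copies of $S$. The Efron–Stein inequality gives
$$\operatorname{Var}\Lambda(S_1,\dots,S_k)\le\sum_jE\operatorname{Var}(\Lambda\mid S_i,\ i\ne j)\le k\|\Lambda\|^2v_t(B^2+Dv_t)^{k-1}.\tag{4.3}$$

Take the inner product of (2.2) with a unit vector $Q$, and condition on $S_0,\dots,S_R$. Note that $EQ(X)^4\le C$. By Lemma 4.1 and the Cauchy–Schwarz inequality, the expected conditional variance is at most $Cn^{-1}(1+Dv_t)^R$. The conditional mean is $\langle S_0,Q\rangle$ plus a fixed number of bounded multilinear forms in $S_1,\dots,S_R$, to which (4.3) applies. Therefore
$$v_{t+1}\le C(v_t+n^{-1})(1+Dv_t)^R,\qquad v_0=0 .$$
If $v_t\le Cn^{-1}(1+D/n)^j$, then $1+Dv_t\le C(1+D/n)^{j+1}$. The result follows by induction on $t\le T$. ∎

The last two lemmas serve the lower bounds. The first constructs a perturbation that moves a conditional quantile but leaves low-order moments unchanged.

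**LEMMA 4.4.** *For every integer $r\ge0$ there is a smooth function $H(z,\xi)$ on $\mathbb R^2$, bounded together with each of its derivatives, such that $H(\xi,\xi)=1$, $H(z,\xi)=0$ for $|z-\xi|\ge1$, and*
$$\int H(z,\xi)\xi^j\varphi_1(\xi)\,d\xi=0\qquad\text{for all }z\text{ and }0\le j\le r .$$

*Proof.* Take a smooth $\psi$ supported in $(-1/4,1/4)$ with $\psi(0)=1$. Take smooth $\psi_j^-$ supported in $(-1,-1/2)$ and $\psi_j^+$ supported in $(1/2,1)$, with
$$\int\psi_j^\pm(u)u^i\,du=1\{i=j\},\qquad 0\le i,j\le r.$$
These exist because the monomials are linearly independent on every interval. Let $\omega$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. With $u=\xi-z$, put
$$H(z,\xi)=\psi(u)-\sum_{j=0}^r\big[\omega(z)\psi_j^-(u)+\{1-\omega(z)\}\psi_j^+(u)\big]\int\psi(v)v^j\frac{\varphi_1(z+v)}{\varphi_1(z+u)}\,dv .$$
Then $\int Hu^i\varphi_1(\xi)\,d\xi=0$ for $i\le r$, which is the moment condition. The support and the diagonal values are as required.

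The density ratio equals $\exp\{-z(v-u)-(v^2-u^2)/2\}$. In the terms containing $\psi_j^-$ we have $z\ge-1$ and $v-u\ge1/4$. In those containing $\psi_j^+$ we have $z\le1$ and $v-u\le-1/4$. In both cases the ratio is at most $Ce^{-|z|/4}$. Differentiation introduces only polynomial factors in $z$, so every derivative is bounded. ∎

**LEMMA 4.5.** *Fix the law of $X$, and let $U$ have a prior $\pi$. For $j=0,1$, let $f_{j,U}(y|x)\le L$ be conditional densities of $Y$ with $E_{j,U}Y^2\le L$. Let $\mathbb M_j$ be the resulting mixture law of $n$ observations. Given sets $\mathcal E_U\subset\mathbb R^d$, put $\delta_U=f_{1,U}-f_{0,U}$ and*
$$V(U,U')=E\Big[1\{X\in\mathcal E_U\cap\mathcal E_{U'}\}\int\delta_U(y|X)\delta_{U'}(y|X)\,dy\Big].$$
*There is $C=C(L)$ such that, for every $\zeta>0$,*
$$\|\mathbb M_1-\mathbb M_0\|_{TV}\le C\Big[\frac1n+n\Pr(X\notin\mathcal E_U)+n^{3/2}\big\{\zeta+e^{-n}+e^{Cn}(\pi\otimes\pi)(V>\zeta)\big\}^{1/2}\Big],\tag{4.4}$$
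*where $X$ and $U$ are independent in the second term.*

*Proof.* Pass from $\mathbb M_0$ to $\mathbb M_1$ by changing the conditional density of one observation at a time. At a given step, let $W$ denote the other $n-1$ observations. The law of $(U,W)$ is the same before and after the step. The $L_1$ distance between the two consecutive mixtures is therefore
$$E_WE_X\int\big|E\{\delta_U(y|X)\mid W,X\}\big|\,dy .$$
The part of $\delta_U$ with $X\notin\mathcal E_U$ contributes at most $2\Pr(X\notin\mathcal E_U)$. The part with $|y|>n$ contributes at most $2L/n^2$. By the Cauchy–Schwarz inequality, the rest contributes at most $\{2nEV(U,U')\}^{1/2}$, where $U$ and $U'$ are independent draws from the posterior given $W$.

It remains to compare the law of this pair with $\pi\otimes\pi$. Let $p_U(W)$ be the conditional density of the responses in $W$, and let $\bar p=\int p_U\,d\pi$. Let $q(W)$ be the product of standard Cauchy densities at those responses. Then $\Pr(\bar p<e^{-n}q)\le e^{-n}$. Also $E(p_U/q\mid U)\le\{4L(1+L)\}^n$, so that $\Pr(p_U>e^{Cn}q)\le e^{-n}$ for a suitable $C$.

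Outside these two events, $p_U/\bar p\le e^{(C+1)n}$. Relative to the priors and the design, the triple $(U,U',W)$ has density $p_Up_{U'}/\bar p$. Hence
$$\Pr\{V(U,U')>\zeta\}\le2e^{-n}+e^{(C+1)n}(\pi\otimes\pi)(V>\zeta).$$
Finally $|V|\le2L$, since $\int\delta_U^2\,dy\le2L$. This bounds $EV(U,U')$, and summing over the $n$ steps gives (4.4). ∎

**Proof of Theorem 2.1(a).** Take $T=(N+1)^s$ and $P^*=\Pi_N\theta$. Conditions 1 and 2 show that Lemma 4.2 applies. Thus $\Delta=P_T-\theta$ has $\|\Delta\|_s\le C_0+1$, and (LS) gives $E_0\Delta^2\log_+\Delta^2\le C$. For $M>1$,
$$E_0\Delta^2\le M\,E_0\min(\Delta^2,|\Delta|)+C/\log M .$$
Taking $M=T^{1/2}$ gives $\|\Delta\|_0^2\le C/\log T$. Since $\|\Delta\|_1^2\le\|\Delta\|_0\|\Delta\|_2$, Lemma 4.3 yields
$$\|E\hat S-\theta\|_1\le C(\log T)^{-1/4}.\tag{4.5}$$
All constants so far depend only on $L$. As $|E\hat\beta-\beta|\le L^{1/2}\|E\hat S-\theta\|_1$, the bias is at most $\eta$ for a large fixed $N$.

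The map $P\mapsto w\,b^T\nabla P$ is bounded from $\mathcal H$ to $L_2(p)$. Conditioning on $\hat S$ therefore gives
$$\operatorname{Var}(b^T\hat\beta)\le Cv_T+Cn^{-1}(1+Dv_T).$$
Since $D\le Cd^m$, Lemma 4.3 proves (2.4). The estimator requires a fixed number of products and projections of polynomials of bounded degree, and their evaluation at the sample points. This takes $O(nd^C)$ operations.

Under (1.2) the variance bound tends to zero for every $\eta$, so $r_n(\mathcal P_m)\to0$. The argument also covers $m=\infty$, since (1.2) then gives $D/n\to0$ for every fixed $N$. ∎

**Proof of Theorem 2.1(b).** The minimax risk is nonincreasing in $n$, so we may take $n=\lfloor d^\kappa\rfloor$ with $0<\kappa<m$.

*Step 1: two conditional laws.* Let $F^\circ(e)=\Phi(e+z_\alpha)$, with density $f^\circ$. Put $a=(1+m)^{-s/2}/4\le1/8$. Take $H$ from Lemma 4.4, with $r$ to be chosen. For functions $P(x)$ and $\sigma(x)\in[a/4,3a]$, and for $t(x)=\tau\tanh x_1$, define
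$$\begin{aligned}F_0(y|x)&=F^\circ(y-P),\\ F_1(y|x)&=F^\circ(y-P)-\{F^\circ(t)-\alpha\}\,H\Big(\frac{y-t}\sigma,\frac P\sigma\Big).\end{aligned}\tag{4.6}$$
Then $F_0(P|x)=\alpha$. Also $F_1(P+t|x)=\alpha$, because $H=1$ on the diagonal.

In terms of $e=y-P-t$, the derivative of $F_1$ is $f^\circ(e+t)$ plus a term supported in $|e|\le\sigma$ and bounded by $C_r\tau/a$. Choose $\tau=c_ra$, with $c_r$ small and depending only on $r,\alpha,s$. Then this term is at most $f^\circ(e+t)/2$ in absolute value, $\tau\le1/2$, and $\|t\|_s\le1/2$.

It follows that both laws satisfy Condition 3 for $L\ge L_0(\alpha)$, with quantile functions $P$ and $P+t$. If $\|P\|_0\le1$, they also have $EY^2\le L$. If $P$ does not involve $x_1$, the two values of $\beta_1$ are
$$0\qquad\text{and}\qquad\tau E_0\{w\tanh'(X_1)\}\ge c\tau .$$

*Step 2: the prior.* Let $\ell=\lfloor(d-1)/m\rfloor$. Choose disjoint blocks $x^{(1)},\dots,x^{(m)}$ of $\ell$ coordinates each, none containing $x_1$. Let $U$ be an $\ell\times\dots\times\ell$ array of $\ell^m$ independent random signs. Define $v_U(x)\in\mathbb R^\ell$ and $P_U$ by
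$$v_U(x)_i=\ell^{-m/2}\sum_{i_2,\dots,i_m}U_{ii_2\dots i_m}x^{(2)}_{i_2}\cdots x^{(m)}_{i_m},\qquad P_U(x)=a\,v_U(x)^Tx^{(1)}.\tag{4.7}$$
Then $\|P_U\|_s=1/4$. Both $P_U$ and $P_U+t$ satisfy Condition 2.

Let $g:[0,\infty)\to[1/4,3]$ be smooth, constant near zero and equal to the identity on $[1/2,2]$. In (4.6), take $P=P_U$ and $\sigma=a\,g(|v_U|)$. Set
$$\mathcal E_U=\{x:1/2\le|v_U(x)|\le2\}.$$
Given $X$, the coordinates of $\ell^{1/2}v_U$ are independent weighted sums of signs, with common variance $\prod_{j\ge2}(|X^{(j)}|^2/\ell)$. Bernstein's inequality, applied to each $|X^{(j)}|^2$ and then to $|v_U|^2$, gives $\Pr(X\notin\mathcal E_U)\le Ce^{-c\ell}$.

*Step 3: the bound on $V$.* Condition on all coordinates other than $X^{(1)}$. On $\mathcal E_U\cap\mathcal E_{U'}$, the ratios $P/\sigma$ belonging to $U$ and $U'$ are standard normal. Their correlation satisfies $|\rho|\le4|v_U^Tv_{U'}|$.

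Differentiating the moment identity of Lemma 4.4 in $z$ shows that (M) applies to $\delta_U(y|X)$ for every $y$. We integrate over $y$, using $\int\delta_U^2\,dy\le2L$, and then over the remaining coordinates, using (H). This gives
$$V(U,U')\le C\,E_0|v_U^Tv_{U'}|^{r+1}\le C\|v_U^Tv_{U'}\|_0^{r+1}.\tag{4.8}$$

Fix $U$. For any real array $U''$ we have $E_0|v_{U''}|^2=\ell^{-m}|U''|^2$. By (H) and the Cauchy–Schwarz inequality, the seminorm $U'\mapsto\|v_U^Tv_{U'}\|_0$ is therefore $C\ell^{-m/2}$-Lipschitz. Its mean square under the prior is
$$E_0\Big\{|v_U|^2\ell^{-m}\prod_{j\ge2}|X^{(j)}|^2\Big\}\le C/\ell .$$
By (T) and (4.8), for every $C_1$ there is $C_2$ such that
$$(\pi\otimes\pi)(V>\zeta)\le2e^{-C_1n},\qquad\text{where }\ \zeta=C_2\Big(\frac1\ell+\frac n{\ell^m}\Big)^{(r+1)/2}.$$

*Step 4: conclusion.* Take $C_1$ larger than the constant in (4.4), and choose $r$ with
$$(r+1)\min(1,m-\kappa)>6\kappa .$$
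Then $n^{3/2}\zeta^{1/2}\to0$, and Lemma 4.5 gives $\|\mathbb M_1-\mathbb M_0\|_{TV}\to0$. The value of $\beta_1$ is constant under each mixture, and the two values differ by at least $c\tau$. Hence
$$r_n(\mathcal P_m^0)\ge\tfrac12c\tau\,(1-\|\mathbb M_1-\mathbb M_0\|_{TV}),$$
where $\tau$ does not depend on $d$.

Applying this along subsequences proves the necessity of (1.2). For $m=\infty$, use $\mathcal P_{m'}^0\subset\mathcal P_\infty^0$ with $m'$ finite and large. ∎

**Proof of Theorem 2.2.** For (a), apply Lemma 4.2 with $P^*=\theta$. Condition 4 and the Paley–Zygmund inequality give $\Pr\{|\Delta(X)|\ge c\|\Delta\|\}\ge c$. Hence $\min(\|\Delta\|^2,\|\Delta\|)\le C/T$, with $C$ depending only on $L$. Since $\hat\beta$ is the slope vector of $\hat S$, Lemma 4.3 gives (2.4) for a large fixed $T$. Each use of (2.2) takes $O(nd)$ operations, because the $M_{lk}$ are pointwise products.

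For (b), repeat the preceding proof with $m=1$, $a=1/8$ and $t=\tau x_1$. Steps 2–4 use only that $X_1$ is independent of the other covariates. Both quantile functions are now linear, with $\beta_1=0$ and $\beta_1=\tau$. The stated designs satisfy Condition 4 when $L_0$ is large.

For (c), we may take $n=\lfloor C_3d\rfloor$. Let $U$ be uniform on the unit sphere of $\mathbb R^{d-1}$. In (4.6), put
$$\sigma=1/8,\qquad P=\sigma U^T(x_2,\dots,x_d)^T,\qquad t=\tau x_1,$$
and replace $H(z,\xi)$ by $h_\lambda(z-\xi)$, where $h_\lambda(u)=e^{-u^2/2}\cos\lambda u$ and $\lambda\ge1$. The second error density is
$$f^\circ(e+t)-8\{F^\circ(t)-\alpha\}h_\lambda'(8e).$$
We have $|h_\lambda'(8e)|\le C\lambda f^\circ(e+t)$ for $|t|\le1$. So both laws are in $\mathcal P_{\rm lin}$, and satisfy the assumptions of Lemma 4.5, if $\tau=c/\lambda$ with $c$ small.

Take $\mathcal E_U=\mathbb R^d$ and $\rho=U^TU'$. The squared modulus of the Fourier transform of $h_\lambda$ is at most $Ce^{-(|\omega|-\lambda)^2}$. For standard normal variables with correlation $\rho$, we have $Ee^{i\omega(\xi-\xi')}=e^{-(1-\rho)\omega^2}$. Parseval's identity therefore gives, for $0<\gamma<1/2$ and $\rho\le1-\gamma$,
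$$V(U,U')\le C\int\omega^2e^{-(|\omega|-\lambda)^2-\gamma\omega^2}\,d\omega\le C_\gamma e^{-\gamma\lambda^2/3}.$$
The last step uses $(|\omega|-\lambda)^2+\gamma\omega^2/2\ge\gamma\lambda^2/3$.

From the density of a coordinate on the sphere,
$$(\pi\otimes\pi)(\rho>1-\gamma)\le d^{1/2}(2\gamma)^{(d-4)/2}.$$
Fix $\gamma$ so small that this bound, multiplied by $e^{Cn}$, decays exponentially. Put $\lambda^2=15\gamma^{-1}\log n$ and $\zeta=C_\gamma n^{-5}$. Then the right side of (4.4) tends to zero, while the values of $\beta_1$ differ by $\tau\ge c(\log d)^{-1/2}$. ∎

**Proof of Theorem 2.3.** For the upper bounds, take $N=\lceil\kappa\rceil-1$ and $T=(N+1)^s\ge\kappa^s$. Then $D/n\to0$. By Lemma 4.3 and the variance bound in the proof of Theorem 2.1(a), both $E\|\hat S-E\hat S\|^2$ and $\operatorname{Var}\hat\beta_1$ tend to zero. Since $\|E\hat S-P_T\|\le1/T$, it remains to bound $\Delta=P_T-\theta$.

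Lemma 4.2 gives $E_0|\Delta|\le CT^{-1/2}$. Next, $E_0\partial_1\Delta=E_0X_1\Delta$. Split this integral over the three sets
$$\{|\Delta|\le1\},\qquad\{|\Delta|>1,\ |X_1|\le T^{1/2}\},\qquad\{|\Delta|>1,\ |X_1|>T^{1/2}\}.$$
We obtain
$$|E_0X_1\Delta|\le(C_0/T)^{1/2}+C_0T^{-1/2}+\|\Delta\|_0(3/T)^{1/2}\le CT^{-1/2}.$$
These constants depend only on $L$, which proves both upper bounds.

For the lower bound we need $r$ not to depend on $\kappa$. Take $m=\lfloor2\kappa\rfloor+1$ and $r=0$. Define $P_U$ by (4.7), now with independent standard normal entries in $U$. Then $\|P_U\|_s\le1/2$ with probability tending to one. Put
$$\nu(x)=\ell^{-m/2}\prod_{j=1}^m|x^{(j)}|,$$
and use (4.6) with $\sigma=a\,g(\nu)$ and $\tau=c_0a$. With probability tending to one, $\nu(X_i)\in[1/2,2]$ for all $i\le n$.

On this event, given the covariates, the variables $\xi_i=P_U(X_i)/\sigma(X_i)$ are jointly normal and standardized. Their correlations are
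$$\rho_{ii'}=\prod_{j=1}^m\frac{X_i^{(j)T}X_{i'}^{(j)}}{|X_i^{(j)}|\,|X_{i'}^{(j)}|},\qquad E\sum_{i\ne i'}\rho_{ii'}^2\le n^2\ell^{-m}\to0 .$$
The Kullback–Leibler divergence of their joint law from $N(0,I_n)$ is $-\frac12\log\det(\rho_{ii'})$. This is at most $\sum_{i\ne i'}\rho_{ii'}^2$ whenever that sum is below $1/4$.

The conditional law of $Y_i$ depends on $U$ only through $\xi_i$. Replacing the $\xi_i$ by independent standard normal variables therefore changes each mixture by $o(1)$ in total variation. After the replacement the two mixtures coincide on the event above, because $\int H(z,\xi)\varphi_1(\xi)\,d\xi=0$. Conditioning the prior on $\|P_U\|_s\le1/2$ costs another $o(1)$ and places all the laws in $\mathcal P_\infty^0$.

The two values of $\beta_1$ differ by at least $c\,c_0(1+m)^{-s/2}/4$, and $1+m\le4\kappa$. This proves the lower bound. ∎
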